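# Frozen Particles in an Adaptive Sequential Monte Carlo Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sequential Monte Carlo sampler of Fearnhead and Taylor can move its particles with a Liu/West kernel, whose mean and covariance are fitted to those same particles. It then tunes the kernel by the jumps it observes. This paper asks how many particles, $M$, are needed before these jumps can be believed. For Gaussian targets in dimension $d$ the answer is $M\gg d^2$. When $d\ll M\ll d^2$, the stationary acceptance rate of the fitted kernel tends to zero. Yet an exact sample from the target accepts half of its proposals, and the adaptation drives the kernel towards the independence sampler. Meanwhile the rejected half of the sample freezes. For the independence sampler with $M\ll d^2/\log^4d$, exactly the same particles are accepted at every iteration for a time exponential in $d^2/M$, and the squared error of the covariance estimate rises to $8/3$ of its initial value. When an exact sample is first resampled, acceptance is decided by how many copies a particle has.

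## 1 Introduction

Sequential Monte Carlo (SMC) samplers commonly use their particles to design the MCMC kernel that moves them. Chopin (2002) fits a Gaussian independence proposal, and South et al. (2019) fit richer families. The adaptive SMC algorithm (ASMC) of Fearnhead and Taylor (2013) also uses the particles to assess the kernel. Each particle carries a tuning parameter $h$, and the tunings are resampled according to the squared jumps they produce. Their most successful kernel was a Metropolised form of the proposal of Liu and West (2001), for which ASMC selected values near the independence sampler, $h=1$.

This kernel is therefore fitted and tested on the same sample, and it is natural to ask when the test is valid. Existing theory is reassuring in fixed dimension. Beskos et al. (2016) prove that, for a class of adaptive SMC algorithms, estimating the kernel does not change the asymptotic variance; they also discuss the dimension of the adapted statistic. Clarté et al. (2022) prove mean-field limits for Metropolis proposals built from a population.

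At finite $M$ a bias is known to be possible. Sprungk et al. (2023) give examples in which Metropolising all particles simultaneously fails to preserve the target. For interacting Langevin dynamics, a correction of order $d/M$ restores invariance (Garbuno-Inigo et al., 2020). Albert et al. (2026) study the efficiency of ensemble samplers with $M$ proportional to $d$.

Since $M\gg d$ particles estimate a covariance consistently in operator norm, one might expect that many to suffice. It will be shown that they do not, even for a Gaussian target and a perfect initial sample. Below $M\asymp d^2$ the population splits into particles that move and particles that do not, while its average acceptance rate and jumping distance look excellent. To the author's knowledge, neither this splitting nor its threshold has been described before.

Sections 2 and 3 define the kernel and the sampler. Section 4 states the results, Section 5 evaluates them numerically and Section 6 discusses their scope. Proofs are in the appendices.

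## 2 Model

### 2.1 The Liu/West Kernel

Let $x_1,\dots,x_M\in\mathbb R^d$ have mean $m$ and covariance $\Sigma$, with divisor $M$. The Liu/West proposal from $x$ is
$$y=m+\alpha(x-m)+h\Sigma^{1/2}\xi,\qquad \alpha=\sqrt{1-h^2},\quad \xi\sim\mathcal N(0,I).$$
It is a preconditioned Crank–Nicolson proposal (Cotter et al., 2013), reversible with respect to $q=\mathcal N(m,\Sigma)$. For a target $\pi$, define the *score* $u(x)=2\log\{\pi(x)/q(x)\}+\text{const}$, normalised by $\sum_ju(x_j)=0$. With $U$ uniform on $(0,1)$, the proposal is accepted when
$$u(y)-u(x)\ge2\log U.\tag{1}$$

Write $\mathrm{acc}(x,y)$ for the probability of (1). ASMC records
$$\tilde\Lambda(x,y)=\mathrm{acc}(x,y)\,|\Sigma^{-1/2}(y-x)|^2 .$$
Let $\mathrm{acc}(h)$ and $g(h)$ be the expectations of $\mathrm{acc}(x,y)$ and $\tilde\Lambda(x,y)$, given $(m,\Sigma)$, when $x\sim\pi$ is independent of the particles. These are the true acceptance rate and expected square jumping distance of the fitted kernel. ASMC seeks to maximise $g$, and uses $\tilde\Lambda_j=\tilde\Lambda(x_j,y_j)$ to estimate $g(h_j)$.

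### 2.2 The High-Dimensional Limit

Put
$$\kappa=\sqrt{d/M},\qquad\lambda=d^2/M=d\kappa^2 .$$
Throughout, $d\to\infty$ and $\kappa\to0$. Tunings lie in $[h_*,1]$ for a fixed $h_*>0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits of random quantities are in probability.

## 3 The Sampler

Start with $M$ independent draws from $\mathcal N(0,I)$. By affine invariance this covers any initial Gaussian. Iteration $t=0,1,\dots$ has three steps.

1. Optionally reweight to a target $\pi_t$ and resample. Call the resulting particles $x_j(t)$.
2. Compute $m_t$, $\Sigma_t$ and $u_t$ from these particles, and choose tunings $h_j(t)$ using only the past and independent randomness.
3. Apply one Liu/West step to every particle, with independent $\xi$ and $U$. If $\Sigma_t$ is singular, make no move.

The *pure move* setting has $\pi_t=\mathcal N(0,I)$ and no resampling. The *general* setting makes two assumptions for each fixed $t$.

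- **(A1)** The target is $\pi_t=\mathcal N(\mu_t,\Gamma_t)$, with $|\mu_t|+\|\Gamma_t\|+\|\Gamma_t^{-1}-I\|_F$ bounded.
- **(A2)** With probability tending to one, a resampling step gives no particle more than $n$ copies, where $n\ge2$ and $n^k(\kappa+\lambda^{-1/2})\to0$ for every $k$.

Assumption (A1) holds when successive Gaussian targets have bounded chi-square divergence, as an effective sample size rule intends. With bounded $n$, (A2) says just that $d\ll M\ll d^2$. Multinomial or residual resampling with normalised weights $O(1/M)$ has $n=O(\log M)$, and is covered when $d^{1+\epsilon}\le M\le d^{2-\epsilon}$.

## 4 Theoretical Results

Section 4.1 compares the observed and true performance of a single move. Section 4.2 follows the population over many moves.

### 4.1 One Step from an Exact Sample

For $\lambda_0\in[0,\infty]$ and $N\sim\mathcal N(0,1)$, define
$$A_{\rm obs}(h)=\tfrac12+\tfrac12\mathbb E\,e^{-h\sqrt{\lambda_0}|N|},\qquad A(h)=2\Phi\big(-h\sqrt{\lambda_0}/2\big).$$

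**Proposition 4.1.** *Consider iteration $0$ of the pure move setting, with $\lambda\to\lambda_0$. Let the tunings be i.i.d. from a law $\rho$, independently of the particles. Then, for continuous $\psi$,*
$$\frac1M\sum_j\psi(h_j)1\{j\text{ accepted}\}\to\int\psi A_{\rm obs}\,d\rho,\qquad \frac1{Md}\sum_j\psi(h_j)\tilde\Lambda_j\to\int2(1-\alpha)\psi A_{\rm obs}\,d\rho .$$
*In contrast, $\mathrm{acc}(h)\to A(h)$ and $g(h)/d\to2(1-\alpha)A(h)$.*

**Proof:** See Appendix B. ∎

The observed and true rates coincide when $\lambda_0=0$ and separate for positive $\lambda_0$. At $\lambda_0=\infty$ they are $1/2$ and $0$.

**Corollary 4.1.** *For every $\lambda_0$, the observed criterion $2(1-\alpha)A_{\rm obs}(h)$ is strictly increasing on $(0,1]$. As $\lambda_0\to\infty$, the maximiser of the true criterion $2(1-\alpha)A(h)$ is asymptotic to $\ell_*/\sqrt{\lambda_0}$, where $\ell_*\approx2.38$.*

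**Proof:** Write $2(1-\alpha)=h^2\cdot2/(1+\alpha)$, in which the second factor is increasing. Since $2A_{\rm obs}\ge1$ and $hA_{\rm obs}'\ge-1/(2e)$, the function $h^2A_{\rm obs}$ is strictly increasing. With $\ell=h\sqrt{\lambda_0}$, the true criterion multiplied by $\lambda_0$ converges uniformly to $2\ell^2\Phi(-\ell/2)$. This is the function maximised by Roberts et al. (1997). ∎

### 4.2 Behaviour Over a Number of Iterations

At iteration $t$, let $k_j$ be the number of particles located at $x_j(t)$, and put $\nu_t=M^{-1}\sum_jk_j$. A particle is *unmoved* if it equals its original ancestor. It is *untouched* if, in addition, that ancestor has never been duplicated.

**Theorem 4.1.** *Assume (A1) and (A2), and fix $t$ and $\eta>0$. The following hold however the tunings are chosen.*

*(i) At iteration $0$,*
$$\frac1M\sum_j\big|u_0(x_j)/\lambda-(\nu_0-k_j)\big|\to0 .$$
*With $o_P(M)$ exceptions, particles with $k_j\ge\nu_0+\eta$ are accepted and those with $k_j\le\nu_0-\eta$ are rejected.*

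*(ii) On the event that $\nu_t\ge1+\eta$ or at least $\eta M$ particles have moved, only $o_P(M)$ untouched particles are accepted at iteration $t$.*

*(iii) On the event that at least $\eta M$ particles are unmoved, the kernel fitted at iteration $t$ has $\sup_h\mathrm{acc}(h)\to0$ and $\sup_hg(h)/d\to0$.*

**Proof:** See Appendix C. ∎

So once a positive proportion of the population has been copied or moved, the untouched particles are locked in place. The adaptation does not detect this.

**Theorem 4.2.** *Consider the pure move setting with $\lambda\to\infty$ and initial tunings as in Proposition 4.1.*

*(i) For every fixed $T\ge1$, and however the later tunings are chosen, $M/2+o_P(M)$ particles are unmoved after $T$ iterations.*

*(ii) Suppose that $\rho$ has no atoms. Let the tunings be updated as in ASMC, by independent draws from the previous tunings with weights $a+\tilde\Lambda_j$, for fixed $a\ge0$ and without added noise. Then the law of the tunings at iteration $t$ converges weakly to*
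$$\rho_t(dh)\propto\big(1-\sqrt{1-h^2}\big)^t\rho(dh).$$
*With probability tending to one, the average of the $\tilde\Lambda_j$ at iteration $t$ exceeds $c_td$, for a constant $c_t>0$.*

**Proof:** See Appendix D. ∎

As $t$ grows, $\rho_t$ concentrates on the largest available tuning. For $h=1$ the freezing holds without a single exception, and its duration can be determined on the logarithmic scale.

**Theorem 4.3.** *Consider the pure move setting with $h=1$ and $\lambda/\log^4d\to\infty$. Let $\tau$ be the first iteration at which the set of accepted particles differs from that at iteration $0$. If $\log T=o(\lambda)$, then*
$$\mathbb P(T<\tau\le e^\lambda)\to1 .$$
*Moreover, uniformly in $0\le t\le T$,*
$$\|\Sigma_t-I\|_F^2/\lambda=\tfrac83-2^{1-t}+\tfrac134^{-t}+o_P(1).\tag{2}$$

**Proof:** See Appendix E. ∎

The mechanism is as follows. An independent draw from $\pi$ has score about $\lambda$, whereas the fitted particles have scores of order $\sqrt\lambda$. This is the familiar optimism of a fitted likelihood (Akaike, 1974), and it makes the first decision a fair coin toss. The accepted particles then carry new noise into the fit, which describes the rejected particles less well. After refitting, the two groups have scores near $-\lambda/4$ and $+\lambda/4$. Proposals still have scores of order $\sqrt\lambda$, so the outcome of the coin toss is repeated.

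## 5 Results

The table evaluates the limits of Proposition 4.1 at $h=1$. No simulations are reported.

| $\lambda_0$ | 0.01 | 1 | 4 | 16 | 64 | $\infty$ |
|---|---|---|---|---|---|---|
| Observed acceptance | 0.962 | 0.762 | 0.668 | 0.594 | 0.549 | 0.5 |
| True acceptance | 0.960 | 0.617 | 0.317 | 0.046 | 0.00006 | 0 |

The mixture experiments of Fearnhead and Taylor have $\lambda\approx0.013$, so nothing here casts doubt on them. With their $M=2000$, however, $\lambda$ exceeds one at $d=45$.

Two consequences for common practice follow when $\lambda$ is large. Firstly, the rule of Drovandi and Pettitt (2011) chooses the number of repeated moves from the observed acceptance rate. At rate $1/2$ it prescribes seven moves to leave under 1% of particles unmoved. If the kernel is refitted between moves, 50% remain unmoved.

Secondly, multinomial resampling at an effective sample size of $M/2$, with weights $O(1/M)$, gives $\nu_0\to3$. By Theorem 4.1(i), the next move separates groups of four or more copies and leaves almost every pair intact.

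## 6 Discussion

The failure is caused by moving a particle with a kernel that depends on it. In the pure move setting it is removed by updating two halves of the population in turn, each with moments fitted to the other half. This preserves $\pi^{\otimes M}$, so the observed jumps are unbiased for the kernel in use. Block updates of this kind are treated by Sprungk et al. (2023), and Zhu (2019) gives another exact scheme. Counting the particles that have never moved is a simple diagnostic.

The results concern Gaussian targets and a full covariance fitted after resampling. The exponential time is proved only for $h=1$ without resampling; the other results concern a fixed number of iterations. The cumulative effect on a long SMC run, and on its normalising constant estimate, remains open.

## A Preliminary Lemmas

Write $\tilde x=(1,x^T)^T$, $\phi(x)=\tilde x\tilde x^T-I$ and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. Put
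$$S=M^{-1}\sum_j\tilde x_j\tilde x_j^T,\qquad E=S-I,\qquad z=\Sigma^{-1/2}(x-m).$$
A $d\times d$ matrix is identified, where necessary, with a lower right block. Since $\tilde x^TS^{-1}\tilde x=1+|z|^2$, the score for $\pi=\mathcal N(0,I)$ is
$$u(x)=\langle\phi(x)-E,\;S^{-1}-I\rangle,\tag{3}$$
or equivalently
$$u(x)=u^\circ(z):=-(z^TDz-\mathrm{tr}D)-2w^Tz,\tag{4}$$
where $D=\Sigma-I$ and $w=\Sigma^{1/2}m$. Under (A1), the second argument in (3) changes by a matrix of bounded Frobenius norm. Formula (4) then holds with $D=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}-I$ and $w=\Sigma^{1/2}\Gamma^{-1}(m-\mu)$.

The following standard facts are used (see Vershynin, 2018). Here the $\xi$ are independent standard Gaussian vectors.

- **(G1)** For a fixed matrix $B$ and a level $\ell\ge1$, outside probability $Ce^{-\ell}$,
$$|\langle\phi(\xi),B\rangle|\le C(\|B\|_F\sqrt\ell+\|B\|\ell),\qquad|B\tilde\xi|\le C(\|B\|_F+\|B\|\sqrt\ell).$$
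- **(G2)** A standard Gaussian $d\times k$ matrix has norm at most $\sqrt d+\sqrt k+s$, outside probability $e^{-s^2/2}$. For $k\le M$, $\|M^{-1}\sum_{j\le k}\phi(\xi_j)\|\le C\kappa$ outside probability $Ce^{-d}$.
- **(G3)** A standard Gaussian vector is within distance $s$ of any given set of probability at least $1/2$, outside probability $e^{-s^2/2}$.
- **(G4)** Over a class of sets of VC dimension $O(d)$, empirical frequencies from $M$ independent draws have uniform error $O_P(\kappa)$.

In the rest of this appendix $\lambda\to\infty$. "With high probability" means with probability tending to one. When there is resampling, $C$ and $1/c$ may grow like fixed powers of $n$. By (A2), $C(\kappa+\lambda^{-1/2})\to0$ still holds.

Define the norm
$$\|X\|_\diamond=\inf\{\kappa^{-1}\|X'\|+\|X''\|_F:X=X'+X''\}.$$
It satisfies $\|BXB'\|_\diamond\le\|B\|\|X\|_\diamond\|B'\|$. Call $X$ *regular* if $\|X\|_\diamond\le C$, and write $X\equiv Y$ if $\|X-Y\|_F\le C(1+\kappa\sqrt\lambda)$. Three consequences are immediate.

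- A regular $X$ has $\|X\|\le C$ and $\|X\|_F\le C\sqrt\lambda$.
- If $X$ and $Y$ are regular, then $XY\equiv0$.
- If $X$ is regular and $Y\equiv0$, then $\langle X,Y\rangle=o(\lambda)$.

If $E$ is regular, then $|m|\le C$ and $\Sigma-I\equiv E$. Both $\Sigma-I$ and $\Sigma^{1/2}-I=(\Sigma^{1/2}+I)^{-1}(\Sigma-I)$ are then regular. If also $S\ge cI$, then
$$S^{-1}-I=-E+S^{-1}E^2\equiv-E.\tag{5}$$

The first lemma expresses the near-orthogonality of fewer than $d^2$ matrices $\xi\xi^T-I$, a phenomenon also used in ellipsoid fitting (Bandeira et al., 2023). Its uniformity allows the coefficients to depend on all the decisions of the sampler.

**Lemma A.1.** *Let $\xi_{ir}$, for $i\le M$ and $r\le K$, be independent $\mathcal N(0,I_d)$ vectors. For $K\times K$ matrices $V=(V_1,\dots,V_M)$ with entries in $[-1,1]$, put*
$$W(V)=\frac1M\sum_{i,r,s}V_i^{rs}(\xi_{ir}\xi_{is}^T-1_{r=s}I).$$
*Outside probability $Ce^{-M}$, every $W(V)$ is regular, $|M^{-1}\sum v_{ir}\xi_{ir}|\le C$ whenever all $|v_{ir}|\le1$, and for all symmetric $V,V'$,*
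$$\Big|\langle W(V),W(V')\rangle-\frac\lambda M\sum_i\langle V_i,V_i'\rangle\Big|\le C\sqrt\lambda.\tag{6}$$
*The constants are at most polynomial in $K$.*

**Proof:** Let $\Xi$ have the $\xi_{ir}$ as columns. By (G2), $\|\Xi\|\le C\sqrt M$ outside probability $e^{-M}$. This gives the bound on vectors.

First fix $V$ and $V'$. For unit vectors $e,e'$, the variable $e^TW(V)e'$ averages $M$ independent centred subexponential variables. Bernstein's inequality and a net of the sphere give $\|W(V)\|\le C\kappa$ with probability at least $0.9$.

In the symmetric case, the inner product in (6) has mean $d(d+1)M^{-2}\sum_i\langle V_i,V_i'\rangle$. It is the sum over $a,b$ of $W(V)_{ab}W(V')_{ab}$. Each term has second moment at most $C/M^2$, and terms with disjoint index sets are independent. Its variance is therefore at most $Cd^3/M^2\le C\lambda$, so (6) holds with probability at least $0.9$.

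By (G3), outside probability $e^{-C_1^2M/2}$, the matrix $\Xi$ is within Frobenius distance $C_1\sqrt M$ of a matrix $\Xi^\circ$ satisfying all these bounds. Replacing $\Xi^\circ$ by $\Xi$ changes $W(V)$, in Frobenius norm, by at most
$$KM^{-1}(\|\Xi\|+\|\Xi^\circ\|)\|\Xi-\Xi^\circ\|_F\le C .$$
This proves regularity and (6) for the fixed pair. Take $C_1$ to be a large multiple of $K$, and apply a union bound over the at most $4^{MK^2}$ pairs with entries $\pm1$. Convexity and bilinearity extend the bounds to all $V,V'$. ∎

**Lemma A.2.** *Suppose $\epsilon/\kappa\to\infty$. With high probability, every set $B$ of at least $\epsilon M$ original draws has $M^{-1}\sum_{i\in B}\tilde\xi_i\tilde\xi_i^T\ge c_0\epsilon^3I$, with $c_0$ absolute.*

**Proof:** For a unit vector $e$, the variable $e^T\tilde\xi$ is Gaussian with second moment one. Hence $\mathbb P(|e^T\tilde\xi|\le s)\le C_0s$. Take $s=\epsilon/(4C_0)$. By (G4), no such slab contains more than $\epsilon M/2$ draws, so at least $\epsilon M/2$ members of $B$ have $|e^T\tilde\xi_i|>s$. ∎

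**Lemma A.3.** *Suppose that $E$ is regular and $S\ge cI$. Given the particles and tunings,*
$$\frac1M\sum_j\mathbb E\{u(y_j)-u(x_j)+h_j^2u(x_j)\}^2\le C\lambda.\tag{7}$$
*The same bound holds for an independent $x\sim\pi$. Hence, for fixed $\eta>0$ and with $o_P(M)$ exceptions, $\mathrm{acc}(x_j,y_j)$ is $o(1)$ when $u(x_j)\ge\eta\lambda$, and equals $1$ when $u(x_j)\le-\eta\lambda$.*

**Proof:** By (4), the expression in braces equals
$$-h^2(\xi^TD\xi-\mathrm{tr}D)-2\alpha hz^TD\xi-2w^T\{\alpha(1-\alpha)z+h\xi\}.$$
Here $\|D\|_F^2\le C\lambda$, $|w|\le C$ and $M^{-1}\sum_jz_jz_j^T=I$. For an independent draw, $\mathbb Ezz^T\le CI$. This proves (7). The last assertion follows from Markov's inequality and $h\ge h_*$. ∎

Finally, $\Sigma^{-1/2}(y-x)=(\alpha-1)z+h\xi$ and $(1-\alpha)^2+h^2=2(1-\alpha)$. So, for any $\lambda$,
$$\frac1M\sum_j\big||z_j|^2-d\big|=o_P(d)\ \Longrightarrow\ \frac1M\sum_j\big|\tilde\Lambda_j-2d(1-\alpha_j)\mathrm{acc}(x_j,y_j)\big|=o_P(d).\tag{8}$$

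## B Proof of Proposition 4.1

The matrix $M\Sigma$ is Wishart with $M-1$ degrees of freedom. Thus $\|D\|$, $\mathrm{tr}D$ and $|w|$ are $O_P(\kappa)=o_P(\sqrt\lambda)$. The moment calculation in Lemma A.1 gives $\|D\|_F^2/\lambda\to1$.

Let $\zeta$ be an independent standard Gaussian vector, and put $\zeta'=\alpha\zeta+h\xi$. Apply Lindeberg's theorem in an eigenbasis of $D$. It shows that $(u^\circ(\zeta),u^\circ(\zeta'))/\sqrt{2\lambda}$ is asymptotically bivariate normal, with unit variances and correlation $\alpha^2$. Hence
$$\{u^\circ(\zeta')-u^\circ(\zeta)\}/(2h\sqrt\lambda)\Rightarrow N.\tag{9}$$

*The fitted particles.* The whitened particles behave like $\zeta$, in the spirit of Diaconis and Freedman (1987). By polar decomposition of the centred Gaussian data matrix, $(z_1,\dots,z_M)$ is independent of $(m,\Sigma)$, and its law is invariant under a common rotation. Also, the Gram matrix of $z_1,z_2$, divided by $d$, tends to $I_2$.

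Using the same uniform two-frame in two polar decompositions therefore gives a coupling $(z_1,z_2)=(\zeta_1,\zeta_2)Q$. Here $Q\to I_2$, and $\zeta_1,\zeta_2$ are independent standard Gaussians, independent of $(m,\Sigma)$. All the forms $\zeta_a^TD\zeta_b$, $\zeta_a^TD\xi$ and $w^T\zeta_a$ are $O_P(\sqrt\lambda)$. Replacing $z_a$ by $\zeta_a$ thus changes the current and proposed scores by $o_P(\sqrt\lambda)$.

By (9), given their tunings, the two acceptance probabilities are asymptotically independent, with limiting means
$$\mathbb E\min(1,e^{h\sqrt{\lambda_0}N})=A_{\rm obs}(h).$$
Exchangeability and Chebyshev's inequality give the first limit, for both acceptance indicators and acceptance probabilities. Since $|z_1|^2/d$ has mean one and tends to one, it converges in $L^1$. The second limit follows from (8).

*An independent draw.* Let $x=\zeta$ and $\lambda_0<\infty$. Then $z=\zeta-D\zeta/2+r$ with $|r|=O_P(\kappa^2\sqrt d+\kappa)=o_P(1)$. Consequently
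$$u^\circ(\alpha z+h\xi)=u^\circ(\zeta')+\alpha\zeta'^TD^2\zeta+o_P(1)=u^\circ(\zeta')+\alpha^2\lambda_0+o_P(1).$$
The case $\alpha=1$ gives $u(x)$. The log acceptance ratio therefore tends to $\mathcal N(-h^2\lambda_0/2,h^2\lambda_0)$, which gives acceptance rate $A(h)$. The squared jump divided by $d$ tends to $2(1-\alpha)$ in conditional $L^1$, which gives the limit of $g$.

The case $\lambda_0=\infty$ is Theorem 4.1(iii), whose proof does not use this proposition. ∎

## C Proof of Theorem 4.1

To each original draw, attach in advance one Gaussian vector for every vertex of its $n$-ary tree of possible descendants up to iteration $t$. Use these vectors for the proposals, and work on the event of Lemma A.1.

**Part 1: expanding the fit.** For particle $j$ at iteration $t$, let $R_j(s,t)$ be the product of $\alpha^2$ over the moves accepted by its ancestral line at iterations $s,\dots,t-1$. Put $R_j(t,t)=1$, $R_j(-1,t)=0$ and
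$$a_{js}=\{R_j(s,t)-R_j(s-1,t)\}^{1/2},\qquad\bar R(s,t)=M^{-1}\sum_jR_j(s,t).$$
Let $\xi_j(0)$ be its original ancestor, and $\xi_j(s)$ the vector used by its line at iteration $s-1$. With $\Sigma_{-1}=I$,
$$x_j(t)=\sum_{s=0}^ta_{js}\Sigma_{s-1}^{1/2}\xi_j(s)+\sum_{s=0}^{t-1}c_{js}m_s,\qquad c_{js}\in[0,1].$$
Put $e_j(t)=\sum_sa_{js}\xi_j(s)$. For $v\in[-1,1]^M$ with average $\bar v$, define
$$X_t(v)=\frac1M\sum_jv_j\phi(x_j(t)),\qquad H_t(v)=\frac1M\sum_jv_j\{e_j(t)e_j(t)^T-I\}.$$
Then $E_t=X_t(1)$. Write $H_t=H_t(1)$.

By induction on $t$, every $X_t(v)$ is regular and
$$X_t(v)\equiv H_t(v)+\sum_{s=0}^{t-1}\Big(\frac1M\sum_jv_ja_{j,s+1}^2\Big)E_s.\tag{10}$$
To see this, expand $x_j(t)x_j(t)^T$. The first row and column of $X_t(v)$, and all terms containing an $m_s$, have Frobenius norm at most $C$ by Lemma A.1. What remains is
$$\sum_{r,s}\Sigma_{r-1}^{1/2}W_{rs}\Sigma_{s-1}^{1/2}+\sum_s\Big(\frac1M\sum_jv_ja_{js}^2\Big)(\Sigma_{s-1}-I),$$
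where $W_{rs}=M^{-1}\sum_jv_ja_{jr}a_{js}\{\xi_j(r)\xi_j(s)^T-1_{r=s}I\}$. Each $W_{rs}$ is regular by Lemma A.1, and each $\Sigma_{s-1}^{1/2}-I$ is regular by induction. The first sum is therefore regular and $\equiv\sum W_{rs}=H_t(v)$. This proves (10).

Now consider a decreasing Markov chain started at $t$. From $r$ it jumps to $s\in\{0,\dots,r-1\}$ with probability $\bar R(s+1,r)-\bar R(s,r)$, and is killed with probability $\bar R(0,r)$. Let $b_s$ be the probability that it visits $s$. Then
$$E_t\equiv\sum_{s=0}^tb_sH_s,\qquad\sum_{r=s}^tb_r\bar R(s,r)=1.\tag{11}$$
The first relation follows by iterating (10). The second holds because the chain leaves $\{s,\dots,t\}$ exactly once, and leaves it from $r$ with probability $\bar R(s,r)$.

**Part 2: inner products.** Let $\gamma_{jk}$ be the inner product of the coefficient vectors of $e_j(s)$ and $e_k(r)$. It vanishes unless the two particles share an original ancestor. By (6),
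$$\langle H_s(v),H_r(v')\rangle=\frac\lambda M\sum_{j,k}v_jv_k'\gamma_{jk}^2+o(\lambda),\tag{12}$$
uniformly in $v,v'$. If $s\le r$ and $j$ is the ancestor of $k$, then $\gamma_{jk}^2=R_k(s,r)$. If $s=r$ and the particles are copies, then $\gamma_{jk}=1$. Keep the ancestral pairs, together with the copies at iteration $t$, and discard the other nonnegative terms. Since $b_t=1$, (11) gives
$$\|E_t\|_F^2/\lambda\ge2\sum_sb_s-\sum_sb_s^2+\nu_t-1-o(1).\tag{13}$$

Suppose that a fixed positive proportion of the particles are unmoved. They have at least $cM$ distinct ancestors, so $S_t\ge cI$ by Lemma A.2. Then (3) and (5) give
$$\frac1M\sum_jv_ju_t(x_j)=\bar v\|E_t\|_F^2-\langle X_t(v),E_t\rangle+o(\lambda),\tag{14}$$
uniformly in $v$. Choosing $v$ to be a vector of signs turns such an estimate into a bound on mean absolute error.

**Part 3: conclusions.** At $t=0$ all particles are unmoved. By (12), the right side of (14) is $\lambda M^{-1}\sum_jv_j(\nu_0-k_j)+o(\lambda)$. Together with Lemma A.3, this proves (i).

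For (ii), fix $\epsilon>0$. It suffices to treat the event that at least $\epsilon M$ particles are untouched, and then let $\epsilon\to0$. If $v$ is supported on these particles, then $X_t(v)\equiv H_t(v)$, and $\langle H_t(v),H_s\rangle=\lambda\bar v+o(\lambda)$ for every $s$. By (14), their scores equal $\lambda\theta_t$ up to mean absolute error $o(\lambda)$, where
$$\theta_t:=\|E_t\|_F^2/\lambda-\sum_sb_s\ \ge\ \sum_sb_s(1-b_s)+\nu_t-1-o(1).$$
The chain is killed immediately with probability $\bar R(0,t)$. Hence $b_s\le1-\bar R(0,t)$ for $s<t$, while $\sum_{s<t}b_s\ge1-\bar R(0,t)$. It follows that
$$\theta_t\ge\bar R(0,t)\{1-\bar R(0,t)\}+\nu_t-1-o(1).\tag{15}$$
Here $\bar R(0,t)\ge\epsilon$. If $\eta M$ particles have moved, then $1-\bar R(0,t)\ge\eta h_*^2$. Under either hypothesis of (ii), $\theta_t$ is thus bounded away from zero, and Lemma A.3 applies.

For (iii), let $x\sim\pi_t$ be independent. By (A1), $\|\mathbb E\phi(x)\|_F\le C$. By (3), (5) and (13), $u_t(x)$ has mean $\|E_t\|_F^2+o(\lambda)\ge\lambda-o(\lambda)$ and variance at most $C\lambda$. Lemma A.3 and Chebyshev's inequality give $\mathrm{acc}(h)\le C/\lambda$, uniformly in $h$. Cauchy–Schwarz then gives $g(h)\le Cd/\sqrt\lambda$. ∎

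## D Proof of Theorem 4.2

By Proposition 4.1, $M/2+o_P(M)$ particles move at iteration $0$. Theorem 4.1(ii) then proves (i).

For (ii), note that $|z_j|^2-d=\langle\phi(x_j)-E_t,S_t^{-1}\rangle$. Regularity of $X_t(v)$ bounds the mean absolute value of these quantities by $C\sqrt{\lambda d}=o(d)$. So (8) applies at every fixed iteration.

The proof is by induction, and Proposition 4.1 deals with the update at iteration $0$. Let $t\ge1$, and suppose the laws used at iterations $0,\dots,t$ converge as stated. Without resampling, $\gamma_{jk}=0$ for $j\ne k$. Equations (10)–(12) and (14) therefore give
$$\frac1M\sum_j|u_t(x_j)/\lambda-P_j|\to0,\qquad P_j=\sum_{s=0}^t\beta_sR_j(s,t).$$
The random coefficients $\beta_s$ are bounded, are common to all particles, and are determined before the tunings of iteration $t$ are drawn. By (15), $\sum_s\beta_s=\theta_t\ge c$.

Few of the $P_j$ are near zero. Indeed, by the conditional law of large numbers, the empirical law of the vectors $(1-h_j(s)^2)_{s<t}$ converges to a product of atomless laws. For each of the $2^t$ acceptance histories, $P_j$ is a polynomial in this vector, with bounded degree and coefficients and with value at least $c$ at $(1,\dots,1)$. Such polynomials form a compact set, and the zero set of each is null under the product law. The limiting proportion of $j$ with $|P_j|\le\eta$ therefore tends to zero with $\eta$.

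By Lemma A.3, $\mathrm{acc}(x_j,y_j)=1\{P_j<0\}$ up to mean absolute error $o_P(1)$. The $P_j$ are bounded, have average $o_P(1)$, and are at least $c$ for about half of the particles. So the proportion $p_t$ that are negative is bounded away from zero.

Given the past, the new tunings are i.i.d. Hence (8) gives
$$\frac1{Md}\sum_j\psi(h_j)(a+\tilde\Lambda_j)=p_t\int2(1-\alpha)\psi\,d\rho_t+o_P(1).$$
The case $\psi=1$ gives the lower bound on the average jump. Dividing by it completes the induction. ∎

## E Proof of Theorem 4.3

Let $\mathcal A$ and $\mathcal F$ be the sets accepted and rejected at iteration $0$, so that $p=|\mathcal A|/M\to1/2$. Define a *forced process* that always accepts $\mathcal A$ and rejects $\mathcal F$, using the same random inputs as the sampler. The two have the same particles $x_j(t)$ for $t\le\tau$. All quantities below refer to the forced process.

Part 1 computes average scores. Parts 2–4 show, by leave-one-out arguments of the kind standard in random matrix theory, that every score is close to its group average.

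Write $\xi_j(0)=x_j(0)$, let $\xi_j(t+1)$ be the vector used at iteration $t$, and put
$$W_t(B)=\frac1M\sum_{j\in B}\phi(\xi_j(t)),\qquad L_t=\begin{pmatrix}1&0\\m_t&\Sigma_t^{1/2}\end{pmatrix}.$$
Then $L_tL_t^T=S_t$, a proposal is $\tilde y=L_t\tilde\xi$, and
$$u_t(y)=\langle\phi(\xi),I-L_t^TL_t\rangle,\tag{16}$$
$$E_t=W_0(\mathcal F)+pE_{t-1}+L_{t-1}W_t(\mathcal A)L_{t-1}^T.\tag{17}$$

**Part 1: averages.** The estimates in this part hold with high probability, uniformly for $t\le e^\lambda$. Since $\lambda=o(d)$, Lemma A.1 may be applied to all pairs of such times. For $t\ge2$ the set $\mathcal A$ is independent of $\xi(t)$, so (G2) gives $\|W_t(\mathcal A)\|\le C\kappa$.

Lemma A.2 gives $S_t\ge cI$. Also $S_t\le S_0+(p+\|W_t(\mathcal A)\|)S_{t-1}$, where the factor is bounded for $t=1$ and at most $3/4$ afterwards. Hence $S_t\le CI$. Now (17) gives $\|E_t\|_\diamond\le C+p\|E_{t-1}\|_\diamond$, so $E_t$ and $L_t-I$ are regular uniformly in $t$.

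It follows that $E_t\equiv W_0(\mathcal F)+pE_{t-1}+W_t(\mathcal A)$. Summing the errors geometrically,
$$\Big\|E_t-(2-2^{-t})W_0(\mathcal F)-\sum_{s=0}^t2^{s-t}W_s(\mathcal A)\Big\|_F=o(\sqrt\lambda).$$
By (6), these $W$ matrices have squared norms $\lambda/2+o(\lambda)$ and mutual inner products $o(\lambda)$. This proves (2) for the forced process. By (3) and (5), the average score over $\mathcal F$ is $\lambda\vartheta_t+o(\lambda)$, where
$$\vartheta_t=\tfrac23-2^{-t}+\tfrac134^{-t}\in[\tfrac14,\tfrac23]\qquad(t\ge1).$$
Since the scores sum to zero, the average over $\mathcal A$ is $-\lambda\vartheta_t+o(\lambda)$.

In particular, at each iteration some member of $\mathcal F$ has score at most $3\lambda/4$. By (16), the score of its proposal has mean zero and variance at most $C\lambda$, so it exceeds $-\lambda/4$ with probability at least $1/2$. While these bounds hold, each iteration therefore has conditional probability at least $e^{-\lambda/2}/2$ of breaking the pattern. Thus $\mathbb P(\tau>e^\lambda)\to0$.

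From now on $t\le T$. Unless stated otherwise, (G1) is used at level $\ell=3\log(MT)=o(\lambda)$, which permits union bounds over all particles and times.

**Part 2: the accepted particles.** Let $j\in\mathcal A$ and $t\ge1$, and write $\tilde x=\tilde x_j(t)=L_{t-1}\tilde\xi_j(t)$. The matrix
$$S^-=M^{-1}\sum_{k\ne j}\tilde x_k(t)\tilde x_k(t)^T$$
is at least $cI$. The pair $(S^-,L_{t-1})$ is independent of $\xi_j(t)$, even when $t=1$. Put $r=\tilde x^T(S^-)^{-1}\tilde x$. By (G1), $|\tilde x|^2=d+o(d)$ and
$$r-|\tilde x|^2=\langle S_{t-1},(S^-)^{-1}-I\rangle+o(\lambda)=\langle S_{t-1},S_t^{-1}-I\rangle+o(\lambda).$$
The second equality holds because the two inverses differ by a rank-one matrix of norm $O(\kappa^2)$. The right side is $o(d)$, so $r=d+o(d)$. By the Sherman–Morrison formula,
$$\tilde x^TS_t^{-1}\tilde x=\frac r{1+r/M}=r-\lambda+o(\lambda).$$
By (3), all members of $\mathcal A$ thus have the same score up to $o(\lambda)$. By Part 1, that score is $-\lambda\vartheta_t+o(\lambda)$.

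**Part 3: one particle changes few decisions.** Fix $i$, and write $x_i=x_i(0)$. Use primes for the forced process obtained by replacing $x_i$ with $0$ and keeping all other inputs. It has its own accepted set $\mathcal A'$ and is independent of $x_i$. Put $\Delta_t=S_t-S_t'$ and $J=(\mathcal A\triangle\mathcal A')\cup\{i\}$. The claim is that, with high probability and uniformly in $i$,
$$|J|=o(d/\log d).\tag{18}$$

The matrix $\Delta_0$ has rank at most two and norm $O(\kappa^2)$. On $cI\le S\le CI$, the map $S\mapsto L$ is Lipschitz in both the operator and Frobenius norms. By (16) and (G1) at level $3\log M$, the initial proposal scores in the two processes differ by at most $C\kappa^2\log d$.

Let $S^-$ now be $S_0$ with the term $i$ omitted. For $j\ne i$, Sherman–Morrison and the independence of $x_i$ give
$$|u_0(x_j)-u_0'(x_j)|\le M^{-1}\{\tilde x_j^T(S^-)^{-1}\tilde x_i\}^2+C\kappa^2\le C\kappa^2\log d .$$
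Thus $J\setminus\{i\}$ lies in the set
$$\mathcal T=\{j:|u_0(y_j)-u_0(x_j)-2\log U_j|\le C\kappa^2\log d\},$$
which does not depend on $i$.

Condition on the initial particles. With high probability, the eigenvalues $e_k$ of $D$ satisfy $\sigma^2:=\sum e_k^2\ge\lambda/2$ and $e_k^2\le\sigma^2/8$. By (4) and concavity of the logarithm, the characteristic function of $u_0(y_j)$ has modulus at most
$$\prod_k(1+4s^2e_k^2)^{-1/4}\le(1+s^2\sigma^2/2)^{-2}.$$
Its density is therefore at most $C/\sqrt\lambda$. The conditional expectation of $|\mathcal T|$ is then at most $Cd\log d/\sqrt\lambda=o(d/\log d)$. Markov's inequality proves (18).

**Part 4: the rejected particles.** Let $i\in\mathcal F$. Write $L=L_{t-1}$, $L'=L'_{t-1}$ and $W'=W_t(\mathcal A')$. Subtracting the two recursions gives
$$\Delta_t=Z_t+p'\Delta_{t-1}+(LW'L^T-L'W'L'^T).\tag{19}$$
Here $MZ_t$ is $\tilde x_i\tilde x_i^T$ plus a signed sum of outer products. The vectors involved are among $\tilde x_j(0)$ for $j\in J\setminus\{i\}$, the vectors $L\tilde\xi_j(t)$ for $j\in J$, and $\tilde0$.

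There are at most $e^{3d}$ index sets of size at most $d/\log d$. By (G2) and a union bound, $\|\sum_{j\in B}\tilde\xi_j(t)\tilde\xi_j(t)^T\|\le Cd$ for all such sets $B$ and all $t\le T$. With (18), this gives $\|Z_t\|\le C\kappa^2$ and $\|W'-W_t(\mathcal A)\|\le C\kappa^2$. Hence
$$\|\Delta_t\|\le C\kappa^2+(p'+C\|W'\|)\|\Delta_{t-1}\|.$$
The factor is bounded for $t=1$ and at most $3/4$ afterwards. By induction, $\|\Delta_t\|\le C\kappa^2$ uniformly in $t$. In particular $S_t'$ stays in the region where $L$ is Lipschitz, $E_t'$ is regular, and $E_t'\equiv E_t$.

Next put $\omega_t=\langle\phi(x_i),\Delta_t\rangle$, so that $\omega_0=\lambda+o(\lambda)$. Pair the terms of (19) with $\phi(x_i)$.

- The term $\tilde x_i\tilde x_i^T/M$ contributes $(|\tilde x_i|^4-|\tilde x_i|^2)/M=\lambda+o(\lambda)$.
- Each other term of $Z_t$ that uses a vector from time $0$ or $1$ contributes $O(d\log d/M)$, by Gaussian tail bounds over all pairs $(i,j)$. By (18), the total is $o(\lambda)$.
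- For $t\ge2$, the vectors $\xi_j(t)$ are independent of $(J,L,x_i)$. A chi-square tail bound gives $\sum_{j\in J}(\tilde x_i^TL\tilde\xi_j(t))^2\le Cd(|J|+\ell)$, and each $|L\tilde\xi_j(t)|^2\le Cd$. These terms also contribute $o(\lambda)$.
- The matrix $W'L'^T$ is independent of $x_i$, so (G1) gives $|W'L'^T\tilde x_i|\le C\sqrt\lambda$. Also $\|L-L'\|\le C\kappa^2$ and $\|W'\|_F\le C\sqrt\lambda$. Expanding the last bracket of (19) in $L-L'$, both its trace and its quadratic form at $\tilde x_i$ are $O(\kappa^2\sqrt{d\lambda}+\kappa^4d)=o(\lambda)$.

Thus $\omega_t=\lambda+p'\omega_{t-1}+o(\lambda)$. Since $p'\to1/2$, it follows that $\omega_t=(2-2^{-t})\lambda+o(\lambda)$ uniformly.

By independence, (G1), (3) and (5),
$$u_t'(x_i)=\|E_t\|_F^2+o(\lambda),\qquad|(S_t'^{-1}-I)\tilde x_i|\le C\sqrt\lambda .$$
Moreover, $S_t^{-1}-S_t'^{-1}=-S_t'^{-1}\Delta_tS_t'^{-1}+O(\kappa^4)$ in operator norm. So (3) gives
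$$u_t(x_i)=u_t'(x_i)-\omega_t+O(\kappa^2\sqrt{d\lambda}+\kappa^4d)=\lambda\vartheta_t+o(\lambda).$$

**Part 5: conclusion.** With high probability, for all $1\le t\le T$, every score in $\mathcal F$ exceeds $\lambda/5$ and every score in $\mathcal A$ is below $-\lambda/5$. By (16) and (G1), every proposal has score $o(\lambda)$. Every uniform variable satisfies $|\log U|\le\ell=o(\lambda)$. Rule (1) therefore accepts exactly $\mathcal A$ at each of these iterations. Hence $\tau>T$, and (2) holds for the sampler itself. ∎

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control* 19, 716–723.

Albert, C., A. Scheidegger and D. Kavetski (2026). Scaling of interactive particle samplers. arXiv:2611.41057.

Bandeira, A. S., A. Maillard, S. Mendelson and E. Paquette (2023). Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

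Beskos, A., A. Jasra, N. Kantas and A. Thiery (2016). On the convergence of adaptive sequential Monte Carlo methods. *Annals of Applied Probability* 26, 1111–1146.

Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* 89, 539–552.

Clarté, G., A. Diez and J. Feydy (2022). Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. *Electronic Journal of Statistics* 16. arXiv:1909.08988.

Cotter, S. L., G. O. Roberts, A. M. Stuart and D. White (2013). MCMC methods for functions: modifying old algorithms to make them faster. *Statistical Science* 28, 424–446.

Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré B* 23, 397–423.

Drovandi, C. C. and A. N. Pettitt (2011). Estimation of parameters for macroparasite population evolution using approximate Bayesian computation. *Biometrics* 67, 225–233.

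Fearnhead, P. and B. M. Taylor (2013). An adaptive sequential Monte Carlo sampler. *Bayesian Analysis* 8, 411–438. arXiv:1005.1193.

Garbuno-Inigo, A., N. Nüsken and S. Reich (2020). Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM Journal on Applied Dynamical Systems* 19, 1633–1658.

Liu, J. and M. West (2001). Combined parameter and state estimation in simulation-based filtering. In *Sequential Monte Carlo Methods in Practice*. Springer.

Roberts, G. O., A. Gelman and W. R. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7, 110–120.

South, L. F., A. N. Pettitt and C. C. Drovandi (2019). Sequential Monte Carlo samplers with independent Markov chain Monte Carlo proposals. *Bayesian Analysis* 14, 753–776.

Sprungk, B., S. Weissmann and J. Zech (2023). Metropolis-adjusted interacting particle sampling. arXiv:2312.13889.

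Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, M. H. (2019). Sample adaptive MCMC. *Advances in Neural Information Processing Systems* 32.
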